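\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\ex}{\mathsf{ex}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\Route}{\textnormal{\textsc{Route}}}

\title{A Short Proof for Warm-Started Ford-Fulkerson}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, Moseley, Vassilvitskii, and Wang showed that Ford-Fulkerson can be started from an arbitrary predicted flow, with a run-time that is linear in the prediction error and never exceeds the usual worst-case bound. We give a simpler, self-contained proof of this theorem for the same algorithm. The algorithm solves four maximum flow problems, and we show that none of them has value above the prediction error. Correctness follows by comparing each of the first three with the option of deleting flow. The argument never has to follow the residual graph from one augmentation to the next.
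\end{abstract}

\section{Introduction}

The Ford-Fulkerson method builds a maximum flow one augmenting path at a time, normally starting from zero \citep{FF56}. A better starting point is often at hand, such as the solution of a similar instance or the output of a learned model. Using it is called a \textbf{warm-start}. The obstacle is that a predicted flow may overload edges and violate flow conservation, so it must be repaired before it can be augmented.

\citet{DMVW23} gave a natural repair procedure. It rounds the prediction down to the capacities, routes excess to deficit, and settles what remains with the source and the sink. They proved that the total run-time is controlled by the $\ell_1$ error of the prediction. Their analysis works path by path: it shows that the next path always exists, and that sending flow along one kind of path does not revive a kind that has been used up.

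This paper starts from the question: does the analysis need to look at the algorithm's paths at all? It does not. Each stage of the repair computes a \emph{maximum} flow, so it achieves at least as much as any competitor, and a competitor that only deletes flow is good enough.

\subsection{Our contributions}

Let $G=(V,E)$ be a network with integral capacities. A prediction is any vector $\widehat f\in\mathbb Z_{\ge0}^{E}$. Its error is $\eta(\widehat f)=\min_{f^*}\|\widehat f-f^*\|_1$, where $f^*$ ranges over the maximum flows of $G$.

\medskip
\noindent\textbf{A simpler proof on general networks\quad}
We reprove the main theorem of \citet{DMVW23} for their algorithm, which is restated below as Algorithm~\ref{alg:ws}.

\begin{thm}[\citealp{DMVW23}, Theorem 1]\label{thm:main}
Fix an augmenting path subroutine, and let $T$ be the worst-case run-time of Ford-Fulkerson with that subroutine. For every prediction $\widehat f$, feasible or not, Algorithm~\ref{alg:ws} with the same subroutine returns a maximum flow of $G$ in time
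\[
O\big(\min\{|E|\cdot(\eta(\widehat f)+1),\ T\}\big).
\]
\end{thm}

The $+1$ pays for reading the input. It matters only when $\eta(\widehat f)=0$, and the original statement leaves it out.

The original proof has three main parts (we use the numbering of the arXiv version). A cut identity and a reachability argument show that repair paths exist (Lemma~5 and Proposition~6). A path-splicing argument shows that these paths can be grouped into three rounds (Lemma~4), which gives the bound $O(T)$. A separate account of the capacity violations, the imbalances, and the lost flow value (Lemma~7) gives the bound in terms of $\eta(\widehat f)$.

We replace the first two parts by one observation: after the first round, every remaining imbalance can be removed by deleting flow. We replace the third by one inequality, applied after rounding down, so that capacity violations never enter the calculation. It shows that the algorithm consists of four ordinary Ford-Fulkerson runs, each of value at most $\eta(\widehat f)$. Both bounds in the minimum follow from this fact.

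\medskip
\noindent\textbf{A tight count of paths\quad}
As a by-product, we show that the repair uses at most $\eta(\widehat f)$ paths in total, as does the final optimization, and that both bounds can be attained at once (Theorem~\ref{thm:tight}). This is not needed for Theorem~\ref{thm:main}.

\subsection{Related work}

The algorithm, its auxiliary networks, and Theorem~\ref{thm:main} are due to \citet{DMVW23}, who built on the warm-start framework of \citet{DILMV21} for matchings. \citet{WB26} reuse the algorithm with predictions made by graph neural networks.

Closest in spirit to our proof is the independent work of \citet{PZ22}. They obtain the $O(|E|\cdot\eta)$ bound for predictions that already satisfy flow conservation. They repair capacity violations by deleting paths and cycles of a flow decomposition, and their Section~2.1 uses this deletion to certify that a maximum flow computation can do the repair instead. We carry that style of argument over to predictions that violate conservation, a case they left open. \citet{DVW24} warm-start push-relabel, also through auxiliary networks with small maximum flows. For feasibility, they quote Lemma~5 of \citet{DMVW23}.

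Our tools are classical. Proposition~\ref{prop:trails} is a form of flow decomposition \citep[Theorem~3.5]{AMO93}, which we prove by the pairing argument familiar from Euler tours. Deleting flow to return excess to the source is the standard way to finish a preflow or pseudoflow algorithm \citep{GT88,H08}. Our contribution is to show that these tools give a short and complete analysis of Algorithm~\ref{alg:ws}.

\subsection{Organization and preliminaries}

Section~\ref{sec:ws} states the algorithm and proves Theorem~\ref{thm:main}. Section~\ref{sec:tight} gives the tight count of paths.

\medskip
\noindent\textbf{Network flow\quad}
The network $G$ has $n$ nodes, none of them isolated, $m$ edges, and capacities $c\in\mathbb Z_{\ge0}^E$. No edge enters the source $s$ or leaves the sink $t$; this usual convention is implicit in the definitions of \citet{DMVW23}. The nodes in $I=V\setminus\{s,t\}$ are \textbf{inner}.

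A \textbf{pseudoflow} is an integral vector $f$ with $0\le f\le c$. Let $b_f(v)$ be the flow into $v$ minus the flow out of $v$. The \textbf{excess} and \textbf{deficit} of $v$ are
\[
\ex_f(v)=\max\{b_f(v),0\},\qquad \df_f(v)=\max\{-b_f(v),0\}.
\]
We extend $b_f$, $\ex_f$, and $\df_f$ to sets of nodes by summing. Note that $s$ never has an excess and $t$ never has a deficit. The \textbf{value} of $f$ is $\nu(f)=\df_f(s)=-b_f(s)$. We call $f$ \textbf{feasible} if $b_f(v)=0$ for all $v\in I$.

For each edge $e$, the \textbf{residual graph} $G_f$ has a forward arc $e$ of capacity $c_e-f_e$ and a backward arc $\bar e$ of capacity $f_e$. To \textbf{add} a flow $x$ on these arcs to $f$ is to replace each $f_e$ by $f_e+x_e-x_{\bar e}$. Ford-Fulkerson seeded with a feasible $f$ amounts to adding a maximum flow of $G_f$. This flow has value $\nu(f^*)-\nu(f)$, where $f^*$ is any maximum flow of $G$.

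\medskip
\noindent\textbf{Run-time conventions\quad}
We use the cost model of \citet{DMVW23}. Each augmenting path costs $O(m)$ time, and $T$ is a worst-case bound that holds, up to a constant factor, on networks with $O(n)$ nodes and $O(m)$ arcs. For example, $T=O(nm^2)$ for Edmonds-Karp. Every augmenting path carries at least one unit. So on such a network with maximum flow value $k$, Ford-Fulkerson finds an integral maximum flow in time
\begin{equation}\label{eq:cold}
O\big(\min\{m(k+1),\ T\}\big).
\end{equation}

\section{Warm-start Ford-Fulkerson}\label{sec:ws}

Algorithm~\ref{alg:ws} rounds the prediction down, restores conservation in three rounds known as the \textbf{feasibility projection}, and optimizes in a fourth round.

The first three rounds call one procedure, $\Route(X,Y)$, for $X,Y\subseteq V$. It extends $G_f$ by a new source $s^*$, with an arc of capacity $\ex_f(v)$ to each $v\in X$, and a new sink $t^*$, with an arc of capacity $\df_f(v)$ from each $v\in Y$. It then runs Ford-Fulkerson from zero to find a maximum $s^*$--$t^*$ flow, and adds that flow to $f$.\footnote{This is the implementation in Section~2 of \citet{DMVW23}. Their pseudocode displays the three rounds as one loop, which tests for a residual path from an inner excess to an inner deficit before each augmentation. The two descriptions agree. Sending flow from an inner excess creates residual arcs only between nodes that were already reachable from it, so once the test fails, it keeps failing. The proofs below do not use this remark.}

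\begin{algorithm}[ht]
\caption{The warm-start of \citet{DMVW23}}\label{alg:ws}
\begin{algorithmic}
\State \textbf{Input}: a network $G$ and a prediction $\widehat f$
\State Set $f_e\gets\min\{\widehat f_e,c_e\}$ for every edge $e$
\State Round 1: $\Route(I,I)$ \Comment{excess to deficit}
\State Round 2: $\Route(I,\{s\})$ \Comment{excess to source}
\State Round 3: $\Route(\{t\},I)$ \Comment{sink to deficit}
\State Round 4: find a maximum $s$--$t$ flow of $G_f$ by Ford-Fulkerson, and add it to $f$
\State \textbf{Output}: $f$
\end{algorithmic}
\end{algorithm}

Only the net effect of a round will matter. A \textbf{transfer} of $k$ units from $X$ to $Y$ is a change from a pseudoflow $f$ to a pseudoflow $f'$ that lowers excesses in $X$ by $k$ in total, lowers deficits in $Y$ by $k$ in total, and leaves all other excesses and deficits unchanged. In particular, it raises no excess or deficit.

Transfers are just the integral flows of the auxiliary network. Indeed, if adding $x$ turns $f$ into $f'$, then conservation of $x$ at $v\in V$ reads
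\[
b_{f'}(v)=b_f(v)-x_{(s^*,v)}+x_{(v,t^*)},
\]
where absent arcs carry zero. So an integral flow of value $k$ gives a transfer of $k$ units. Conversely, a transfer gives such a flow: put the increases of $f$ on forward arcs, its decreases on backward arcs, and the drops in excess and deficit on the arcs at $s^*$ and $t^*$. Hence
\begin{center}
\emph{$\Route(X,Y)$ performs a largest possible transfer from $X$ to $Y$.}
\end{center}

\subsection{Warm-start algorithm analysis}

\noindent\textbf{Validity of algorithm\quad}
We first show that the projection succeeds.

\begin{lemma}\label{lem:valid}
After round 3, the pseudoflow $f$ is feasible.
\end{lemma}

The proof deletes flow along trails, that is, nonempty directed walks with no repeated edge. In a directed multigraph, define excess and deficit by letting every edge carry one unit.

\begin{proposition}\label{prop:trails}
Every directed multigraph contains edge-disjoint trails such that, at each node $v$, exactly $\df(v)$ of them start and exactly $\ex(v)$ of them end.
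\end{proposition}

\begin{proof}
At each node $v$, pair incoming edges with outgoing edges until one kind runs out. This leaves $\df(v)$ outgoing and $\ex(v)$ incoming edges unpaired at $v$. Every edge now has at most one predecessor and at most one successor, so the edges link up into disjoint cyclic and linear chains. The linear chains are the required trails.
\end{proof}

By the \textbf{trails of $f$} we mean such a family in the multigraph with $f_e$ copies of each edge $e$. Deleting $k$ trails of $f$ that end in $X$ and start in $Y$ is a transfer of $k$ units from $X$ to $Y$.

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Take the trails of $f$ after round 1. None has both ends in $I$, since deleting it would enlarge the transfer of round 1. None starts at $t$, so those that end in $I$ all start at $s$. Deleting them is a transfer from $I$ to $\{s\}$ that removes all inner excess. Round 2 performs a largest such transfer, so it also removes all inner excess.

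Now take the trails of $f$ after round 2. They all end at $t$, since no other node has excess. Deleting those that start in $I$ is a transfer from $\{t\}$ to $I$ that removes all inner deficit. Hence round 3 also removes all inner deficit, and it creates no excess.
\end{proof}

\noindent\textbf{Running-time analysis\quad}
Write $\eta=\eta(\widehat f)$, and let $k_i$ be the value of the maximum flow computed in round $i$.

\begin{lemma}\label{lem:small}
Each of $k_1,k_2,k_3,k_4$ is at most $\eta$.
\end{lemma}

\begin{proof}
Let $g$ be the rounded-down prediction, and let $f^*$ be a maximum flow closest to $\widehat f$. Since $f^*\le c$, rounding down moves no coordinate away from $f^*$, so $\|g-f^*\|_1\le\eta$. For any $S\subseteq V$, the sum $b_f(S)$ is linear in $f$ with coefficients in $\{-1,0,1\}$. Therefore
\[
|b_g(S)-b_{f^*}(S)|\le\eta .
\]
Let $A$ and $B$ be the sets of inner nodes with excess and with deficit under $g$. Since $b_{f^*}$ vanishes on $I$, the choices $S=A$, $S=B$, and $S=A\cup\{s\}$ give
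\[
\ex_g(I)\le\eta,\qquad \df_g(I)\le\eta,\qquad \ex_g(I)-\nu(g)+\nu(f^*)\le\eta .
\]
Transfers raise no excess or deficit, so $k_1,k_2\le\ex_g(I)\le\eta$ and $k_3\le\df_g(I)\le\eta$. During the projection, the value $\nu(f)=\df_f(s)$ changes only in round 2, where it drops by $k_2$. Round 4 thus starts from a feasible flow of value $\nu(g)-k_2$, and
\[
k_4=\nu(f^*)-\nu(g)+k_2\le\nu(f^*)-\nu(g)+\ex_g(I)\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:valid}, round 4 starts from a feasible flow, so it ends with a maximum flow. Apart from $O(m)$ bookkeeping, the algorithm consists of four Ford-Fulkerson runs on networks with at most $n+2$ nodes and $O(m)$ arcs. By Lemma~\ref{lem:small} and \eqref{eq:cold}, each run takes time $O(\min\{m(\eta+1),T\})$.
\end{proof}

\section{A Tight Count of Projection Paths}\label{sec:tight}

Lemma~\ref{lem:small} allows $\eta$ paths in each round. Applying Proposition~\ref{prop:trails} to the prediction error shows that the three projection rounds in fact share a single budget of $\eta$.\footnote{\citet[Lemma~7]{DMVW23} bound the total inner excess plus deficit by $\eta$. That bound needs a factor of two, which is harmless for their theorem. On a three-edge $s$--$t$ path with unit capacities, the prediction $(1,0,1)$ has error $1$, inner excess $1$, and inner deficit $1$.}

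\begin{thm}\label{thm:tight}
Algorithm~\ref{alg:ws} uses at most $\eta$ augmenting paths in rounds 1--3 together, and at most $\eta$ in round 4. For every integer $\eta\ge1$, there is an instance with error $\eta$ on which both bounds are attained.
\end{thm}

\begin{proof}
Lemma~\ref{lem:small} covers round 4. Keep $g$ and $f^*$ from its proof. Form a multigraph with $|g_e-f^*_e|$ copies of each edge $e$, reversed when $g_e<f^*_e$. It has at most $\eta$ edges, and its inner nodes have the same excesses and deficits as under $g$. Proposition~\ref{prop:trails} gives at most $\eta$ trails. Suppose that $q$ of them have both ends in $I$. Counting the trail ends in $I$ gives
\[
\ex_g(I)+\df_g(I)\le\eta+q .
\]
For each copy of an edge $e$ on these $q$ trails, move $g_e$ one unit toward $f^*_e$. The result lies between $g$ and $f^*$ in every coordinate, so it is a pseudoflow. The change is a transfer of $q$ units from $I$ to $I$, and hence $k_1\ge q$. By Lemma~\ref{lem:valid}, $k_1+k_2=\ex_g(I)$ and $k_1+k_3=\df_g(I)$. The number of paths in rounds 1--3 is therefore at most
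\[
k_1+k_2+k_3=\ex_g(I)+\df_g(I)-k_1\le\eta .
\]

For tightness, take $\eta$ paths $s\to u_i\to t$ with distinct middle nodes and unit capacities. Predict $1$ on each edge $(s,u_i)$ and $0$ on each edge $(u_i,t)$. The error is $\eta$. Round 2 returns the excess to $s$ along $\eta$ paths, which leaves the zero flow. Round 4 then needs $\eta$ more paths.
\end{proof}

\section{Conclusion}

The warm-start guarantee of \citet{DMVW23} rests on two facts. Once excess has been routed to deficit as far as possible, the remaining imbalance can be deleted. And no round has more than $\eta(\widehat f)$ units of flow to find.

Lemmas~\ref{lem:valid} and~\ref{lem:small} use only that each round returns an integral maximum flow, so they hold with any such solver in place of Ford-Fulkerson. A natural next question is whether an equally short argument can handle predicted flows for minimum-cost flow, where deleting flow restores feasibility but can change the objective by much more than the amount deleted.

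\begin{thebibliography}{99}

\bibitem[Ahuja et~al.(1993)]{AMO93}
Ahuja, R.~K., Magnanti, T.~L., and Orlin, J.~B. (1993).
\emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall.

\bibitem[Davies et~al.(2023)]{DMVW23}
Davies, S., Moseley, B., Vassilvitskii, S., and Wang, Y. (2023).
Predictive flows for faster Ford-Fulkerson.
In \emph{International Conference on Machine Learning}, PMLR 202, pages 7231--7248. arXiv:2303.00837.

\bibitem[Davies et~al.(2024)]{DVW24}
Davies, S., Vassilvitskii, S., and Wang, Y. (2024).
Warm-starting push-relabel.
In \emph{Advances in Neural Information Processing Systems}. arXiv:2405.18568.

\bibitem[Dinitz et~al.(2021)]{DILMV21}
Dinitz, M., Im, S., Lavastida, T., Moseley, B., and Vassilvitskii, S. (2021).
Faster matchings via learned duals.
In \emph{Advances in Neural Information Processing Systems}, volume 34, pages 10393--10406.

\bibitem[Ford and Fulkerson(1956)]{FF56}
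Ford, L.~R. and Fulkerson, D.~R. (1956).
Maximal flow through a network.
\emph{Canadian Journal of Mathematics}, 8:399--404.

\bibitem[Goldberg and Tarjan(1988)]{GT88}
Goldberg, A.~V. and Tarjan, R.~E. (1988).
A new approach to the maximum-flow problem.
\emph{Journal of the ACM}, 35(4):921--940.

\bibitem[Hochbaum(2008)]{H08}
Hochbaum, D.~S. (2008).
The pseudoflow algorithm: A new algorithm for the maximum-flow problem.
\emph{Operations Research}, 56(4):992--1009.

\bibitem[Polak and Zub(2022)]{PZ22}
Polak, A. and Zub, M. (2022).
Learning-augmented maximum flow. arXiv:2207.12911.

\bibitem[Wiesler and Baxley(2026)]{WB26}
Wiesler, E. and Baxley, T. (2026).
Graph neural network-informed predictive flows for faster Ford-Fulkerson and PAC-learnability. arXiv:2604.21175.

\end{thebibliography}

\end{document}
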